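# Experience Sharing without Task Labels: Linearly Many Bits and Episodes Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared experience helps a reinforcement learning (RL) agent only if the agent can cheaply obtain the solution of a task that others have already solved. When tasks carry no labels, this costs both episodes and communication. We determine both costs for linear Markov decision processes (MDPs) of dimension $d$, up to logarithms and factors polynomial in the horizon $H$ and in $\log M$, where $M\ge d$ is the number of solved tasks. Our protocol, Imitate-or-Refute, gives the agent an $\epsilon$-optimal policy using $\tilde O(d/\epsilon^2)$ episodes and $\tilde O(d)$ bits in total. It needs no separability assumption, and neither bound depends on the number of states or actions. That many episodes are necessary even with unlimited communication. That many bits are necessary even if the label is known, unless the agent spends the $\Omega(d^2/\epsilon^2)$ episodes of learning alone. Interaction is essential: with only $R$ exchanges, any protocol needs $\Omega(dM^{1/R}/R)$ bits or $\tilde\Omega(d^2)$ episodes.

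## 1 Introduction

A fleet of learning agents should have to solve each task only once. An agent that later meets the same task should fetch the solution from a server. If tasks have labels, this takes no exploration and one message, the size of one policy. Deployed agents rarely see labels. They must find out by acting which stored experience applies, and they may not have the bandwidth to receive all of it.

Amani et al. (2023a) formalized this setting for $M$ unlabeled linear MDPs and identified the missing labels as the obstacle to efficient communication. In their algorithm, DistMT-LSVI, an agent estimates the optimal value of its task and sends it to the server as a fingerprint. This requires the optimal values to be separated by some $c_{\rm Sep}>0$. The fingerprint costs $\tilde O(d^3H^6/c_{\rm Sep}^2)$ episodes, which is their cost of solving the task to accuracy $c_{\rm Sep}$. Every agent also receives the entire table of solutions.

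We ask how much of this cost is unavoidable. Formally: *1)* a server holds a library of $M$ solved tasks; *2)* an agent faces one of them without knowing which; *3)* the agent alternates between running episodes and exchanging messages, and finally outputs a policy. We count episodes, and bits in both directions.

The known approaches each save one resource at the expense of the other. The table omits logarithms and powers of $H$.

| Method | Episodes | Bits |
|---|---|---|
| Learn alone (Wagenmaker et al., 2022) | $d^2/\epsilon^2$ | $0$ |
| DistMT-LSVI, under separability | $d^3/c_{\rm Sep}^2$ | $d^2$ per table entry |
| Download and test every policy (Ye et al., 2023) | $M/\epsilon^2$ | $Md$ |
| Model-based learner run by the server (Foster et al., 2021; Agarwal and Zhang, 2022) | $d/\epsilon^2$ | all policies played and all trajectories |
| **Imitate-or-Refute** | $d/\epsilon^2$ | $d$ |

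In this paper we show that there is no trade-off between the two resources. An agent can have the sample complexity of holding the whole library at the communication cost of downloading one policy (Theorem 1). The library can be built from replay buffers (Corollary 1). Both costs are optimal in $d$ and $\epsilon$ when $M\ge d$ (Theorem 2). No fingerprint can achieve them: with one exchange, the server must essentially send the whole table, or the agent must essentially learn alone (Theorem 3).

The protocol rests on the fact that the next-state law in a linear MDP depends on a policy only through its mean feature. The server therefore sends the *average* mean feature of all remaining candidates, which is a single vector per step. If the agent can imitate this vector, it explores on behalf of most candidates at once. If it cannot, a short message refutes many of them.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$, and $q(f)=\sum_s q(s)f(s)$ for a measure $q$. The letters $c,C$ denote positive absolute constants. From here on, $\tilde O$ hides only polylogarithmic factors in $d,H,1/\epsilon,1/\delta$ and $\log M$.

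## 2 Problem formulation

**Finite-horizon MDPs.** Task $m\in[M]$ is an MDP $\mathcal M_m=(\mathcal S,\mathcal A,H,\mathbb P_m,r_m)$ with rewards in $[0,1]$ and initial state $s_0$. The sets $\mathcal S,\mathcal A$ are finite and arbitrarily large.

**Policy and value functions.** $V_m^\pi$ is the expected return of policy $\pi$ in task $m$, and $V_m^*=\max_\pi V_m^\pi$. A policy is $\epsilon$-optimal if $V_m^\pi\ge V_m^*-\epsilon$.

**Interaction protocol.** Communication takes place between episodes. An *exchange* is a message from the agent followed by a reply from the server. Messages are self-delimiting binary strings. A protocol uses at most $K$ episodes, $B$ bits and $R$ exchanges. The agent starts with no knowledge of the library.

**Linear function approximation.** We use the model of Jin et al. (2020).

**Definition 1.** An MDP is *linear* with feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h(s'|s,a)=\langle\mu_h(s'),\phi(s,a)\rangle$ and $r_h(s,a)=\langle w_h,\phi(s,a)\rangle$. Here $\|\phi\|_2\le1$, $\|w_h\|_2\le\sqrt d$, and $\|\sum_{s'}f(s')\mu_h(s')\|_2\le\sqrt d$ whenever $|f|\le1$.

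**Assumption 1 (Linear MDPs).** All tasks are linear with a common known feature map.

**Assumption 2 (Solved task).** The server knows $\mathcal M_1,\dots,\mathcal M_M$. The agent's task is $\mathcal M_{m^*}$, where neither party knows $m^*$.

**Goal.** For every library and every $m^*$, the agent should output an $\epsilon$-optimal policy with probability at least $1-\delta$.

## 3 Imitate-or-Refute

For $M\ge2$ and $\epsilon,\delta\in(0,1)$, set

$$
\eta=\frac{\epsilon}{500H^4},\quad \gamma=\frac1{8H},\quad \omega=240H^2\eta,\quad L=\log_2\frac1\eta,\quad \rho=\frac{\gamma^2}{16L^2},\quad P=\Big\lfloor\frac{(H+1)\log M}{\rho}\Big\rfloor+1,
$$

$$
\delta'=\frac{\delta}{10PH},\quad \ell=9+\log\frac{2M^{H+1}}{\delta'},\quad \kappa=\frac{192\ell\omega}{\eta^2},\quad \iota=\frac{\eta}{3d\kappa},\quad k=\Big\lceil24\big(\ell+\log\tfrac1\iota\big)\Big\rceil .
$$

The batch size $n=\tilde O(\kappa d/\eta)$ is fixed in Appendix A.1. All transmitted numbers are polynomially bounded and are rounded to inverse polynomial precision, so a vector costs $\tilde O(d)$ bits.

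**Hypotheses.** Each sequence $(m_1,\dots,m_H)\in[M]^H$ defines, starting from $\theta_{H+1}=0$,

$$
V_{h+1}(s)=\max_a\langle\theta_{h+1},\phi(s,a)\rangle,\qquad \theta_h=w_{m_h,h}+\sum_{s'}V_{h+1}(s')\mu_{m_h,h}(s'). \tag{1}
$$

Its policy is greedy for the vectors $\theta_h$ rounded to within $\eta$, with fixed tie-breaking. Let $\Pi$ be the set of these policies. A *hypothesis* is a pair $j=(m,\pi)\in[M]\times\Pi$, and it is *true* if $m=m^*$.

The protocol works in passes until each hypothesis is either *deleted* as false or *covered* by the agent's data. A hypothesis may be *postponed* to a later pass.

At step $h$ of a pass, the server has an active set $\mathcal I_h$ of hypotheses. For each $j$ that stays active it computes a vector $x_{j,h}$, which is a sub-probability mixture of features. Define the sub-probability measures

$$
q^{m'}_{j,1}=\delta_{s_0},\qquad q^{m'}_{j,h+1}(s)=\langle\mu_{m',h}(s),x_{j,h}\rangle\qquad(m'\in[M]).
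$$

For $j=(m,\pi)$ we abbreviate $q_{j,h}=q^m_{j,h}$. Meanwhile the agent builds a roll-in policy one step at a time. Let $\nu_h$ be the law of $s_h$ under this policy in the agent's task.

**Queries.** Let

$$
\mathcal U=\{u:\ \|u\|_2\le\sqrt d,\ \ 0\le\langle u,\phi(s,a)\rangle\le1\ \text{for all }s,a\},
$$

and let $\mathcal U_0\subset\mathcal U$ be a fixed minimal $\eta$-net. Let $f_u(s)$ be $\max_a\langle u,\phi(s,a)\rangle$ clipped to $[0,1]$.

To *query* $f:\mathcal S\to[0,1]$ at step $h\ge2$, the agent takes an unused batch of step $h-1$ from the current pass (Algorithm 3). It sends the ridge estimate $\hat b=\Lambda^{-1}\sum_t\phi_tf(s_t')$. The *answer* is the vector with entries $z_i=\langle\hat b,x_{i,h-1}\rangle$, $i\in\mathcal I_h$. At step 1 the answer is $z_i=f(s_0)$.

For a query $f_u$, a vector $z\in\mathbb R^{\mathcal I_h}$ *refutes* $(m,\pi)$ if $|z_i-q^m_{i,h}(f_u)|>\eta$ for some $i\in\mathcal I_h$. Let $\mathcal V$ be the set of hypotheses pending at the start of the pass, and let $J=|\mathcal V|$. We call $u$ *splitting* if every vector $z$ refutes at least $\rho J$ members of $\mathcal V$. If $u$ is not splitting, the server fixes a *majority answer* $z(u)$ that refutes fewer than $\rho J$. Raising negative entries to zero refutes nothing new, so we take $z(u)\ge0$.

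**Algorithm 1: Imitate-or-Refute**

1. Set $\mathcal V=[M]\times\Pi$.
2. While $\mathcal V\neq\emptyset$, and at most $P$ times, run Pass$(\mathcal V)$ and then remove the deleted and covered hypotheses from $\mathcal V$.
3. For $h=H,\dots,1$:
   - The server sends $\theta_{h+1}$.
   - For each completed pass, the agent regresses $(r_h+V_{h+1}(s'))/H$ on an unused batch of step $h$ and sends the estimate $\hat b$.
   - The server defines $\theta_h$ by (1), using any $m_h$ such that $|\langle\hat b-\theta_h/H,x_{j,h}\rangle|\le\eta$ for every completed pass and every $j$ covered in it. If there is none, $m_h$ is arbitrary.
4. The server sends the rounded $\theta_1,\dots,\theta_H$. The agent returns their greedy policy $\hat\pi\in\Pi$.

**Algorithm 2: Pass$(\mathcal V)$**

Set $\mathcal I_1=\mathcal V$. For $h=1,\dots,H$:

1. *Split.* If some $u\in\eta^{-2}\mathcal U$ is splitting, the server sends it, queries $f_u$, deletes the refuted hypotheses and ends the pass.
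2. *Sketch.* The agent runs Collect$(h)$ three times and sets $\Gamma=\Lambda_1^{-1}+\Lambda_2^{-1}+\Lambda_3^{-1}$. It sends $G=k^{-1/2}S\,\Gamma^{1/2}$, where $S$ is a random $k\times d$ sign matrix.
3. *Screen.* The agent provides the answer $z$ for the function
$$F(s)=\min\{1,\,2\kappa\max_a\|\phi(s,a)\|_\Gamma^2\}.$$
For $j=(m,\pi)\in\mathcal I_h$, the server computes
$$g_j(s)=\min\{1,\,\kappa\|G\phi(s,\pi_h(s))\|_2^2\},\qquad x_{j,h}=\sum_{s:\,g_j(s)<1}q_{j,h}(s)\,\phi(s,\pi_h(s)).$$
It deletes $j$ if $q_{j,h}(g_j)>z_j+2\eta$. Otherwise it postpones $j$ if $q_{j,h}(g_j)>\omega$.
4. *Peel.* The server postpones the remaining hypotheses outside the set $\mathcal W$ of Lemma 2. The rest form $\mathcal I_{h+1}$. It sends a rounding $\tilde x$ of $\bar x=J^{-1}\sum_{j\in\mathcal I_{h+1}}x_{j,h}$.
5. *Imitate.* For $v\in\mathcal U_0$, let $y_v$ be the mean feature obtained by acting greedily for $v$ at $s\sim\nu_h$. The agent estimates all $y_v$ by empirical means $\hat y_v$ over $n$ fresh roll-ins. It finds a saddle point $(p,u^\circ)$ of
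$$\min_{p\in\Delta(\mathcal U_0)}\ \max_{u\in\mathcal U}\ \big\langle u,\ \tilde x-(1+\gamma)^h\,\mathbb E_{v\sim p}\hat y_v\big\rangle .$$
At step $h$, its roll-in policy draws $v\sim p$ and acts greedily for $v$.
6. *Check.* The agent sends the point $v^\circ\in\mathcal U_0$ nearest to $u^\circ$, and $f_{v^\circ}$ is queried. If the answer refutes at least $\rho J$ members of $\mathcal V$, they are deleted and the pass ends.

If all $H$ steps finish, the pass is *completed* and the members of $\mathcal I_{H+1}$ are covered.

**Algorithm 3: Collect$(h)$**

Set $\Lambda=I/d$. For $t=1,\dots,n$, roll in to $s_t\sim\nu_h$ and play an action $a_t$ maximizing $\|\phi(s_t,a)\|_{\Lambda^{-1}}$. Add $\phi_t\phi_t^\top$ to $\Lambda$, where $\phi_t=\phi(s_t,a_t)$, and store the reward and the next state $s_t'$.

Of the three batches of step $h$, at most two are used at step $h+1$ of the pass. The third is kept for Algorithm 1.

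**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses*

$$
K=\tilde O\Big(\frac{dH^{15}\log^2M}{\epsilon^2}\Big)\ \text{episodes},\qquad B=\tilde O(dH^5\log^2M)\ \text{bits},\qquad R=\tilde O(H^4\log M)\ \text{exchanges}.
$$

The server does not need exact models. The next result covers the setting of Amani et al. (2023a), where the tasks are initially unknown and are assigned uniformly at random.

**Corollary 1.** *Let Assumption 1 hold. Suppose that the agents share $\lceil M\log(M/\delta)\rceil$ initial task assignments. On each they run $\mathrm{poly}(d,H,\log M,1/\epsilon,1/\delta)$ episodes of reward-free exploration and upload the data. Afterwards, an agent facing any of the $M$ tasks obtains a $2\epsilon$-optimal policy with probability at least $1-5\delta$, at the costs in Theorem 1.*

### 3.1 Proof Sketch of Theorem 1

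The proof consists of four lemmas, whose full proofs are in Appendix A. The first collects all the probabilistic facts.

**Lemma 1.** *With probability at least $1-\delta$, the following hold at every step of every pass.*

- *(a) $\nu_h(F)\le\eta$.*
- *(b) $q_{j,h}(g_j)\le q_{j,h}(F)+\eta$ for all $j\in\mathcal I_h$.*
- *(c) $|\langle u,\hat y_v-y_v\rangle|\le\eta$ for all $u\in\mathcal U$ and $v\in\mathcal U_0$.*
- *(d) The answer to each query $f$ satisfies $|z_i-q^{m^*}_{i,h}(f)|\le\eta/2$ for all $i\in\mathcal I_h$. The estimates $\langle\hat b,x_{j,h}\rangle$ in Algorithm 1 have the same accuracy.*

The second lemma is the main step. A small group of false hypotheses can make the average $\bar x$ impossible to imitate. Refuting such groups one at a time could take $1/\eta$ exchanges. However, if there were many groups, the server could add up their queries into a single splitting query.

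**Lemma 2.** *Suppose that no $u\in\eta^{-2}\mathcal U$ is splitting. Then there is $\mathcal W\subset\mathcal I_h$ with $|\mathcal I_h\setminus\mathcal W|\le\gamma J$ such that*

$$
\frac1J\sum_{j\in\mathcal W}q_{j,h}(f_u)\le\frac{1+\gamma}J\sum_{i\in\mathcal I_h}z_i(u)+9\eta\qquad\text{for all }u\in\mathcal U. \tag{2}
$$

The third lemma shows that the agent's single roll-in policy dominates the average of the active hypotheses, so every pass makes progress.

**Lemma 3.** *On the event of Lemma 1, at each step $h$ that a pass reaches,*

$$
\frac1J\sum_{i\in\mathcal I_h}q^{m^*}_{i,h}(f)\le(1+\gamma)^{h-1}\nu_h(f)+30(h-1)\eta\qquad\text{for all }f:\mathcal S\to[0,1]. \tag{3}
$$

*No true hypothesis is deleted, and each pass deletes or covers at least $\rho J$ hypotheses.*

**Lemma 4.** *On the event of Lemma 1, if every true hypothesis is covered, then $\hat\pi$ is $\epsilon$-optimal.*

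Since $M^{H+1}(1-\rho)^P<1$, Lemma 3 empties $\mathcal V$ within $P$ passes, and Lemma 4 then gives correctness. There are at most $PH=\tilde O(H^4\log M)$ steps. Each uses at most $4n=\tilde O(dH^{11}\log M/\epsilon^2)$ episodes, $O(1)$ exchanges and $k+O(1)=\tilde O(H\log M)$ vectors. Lines 3 and 4 of Algorithm 1 add $O(PH)$ vectors and $O(H)$ exchanges. This proves Theorem 1.

## 4 Lower Bounds

Call a protocol *correct* if it returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2.

**Theorem 2.** *Let $d\ge6$, $H\ge2$ and $\epsilon\le cH$. Every correct protocol satisfies the following.*

- *(a) If $M\ge2$, then $K\ge c\min\{M,d\}H^2/\epsilon^2$, regardless of $B$.*
- *(b) $B\ge d$ or $K\ge cd^2H^2/\epsilon^2$, even if the label is known.*

**Theorem 3.** *Let $R\ge1$, $d\ge CR$, $H\ge CR\log d$ and $\epsilon\le1/4$. Every correct protocol with at most $R$ exchanges has*

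$$
B\ge c\,d\,M^{1/R}/R\qquad\text{or}\qquad K\ge c\,d^2/\log d .
$$

*This holds even if the agent's messages are free.*

For example, take $M=\mathrm{poly}(d)$, $H=\Theta(\log^2d)$ and $\epsilon=1/4$. With one exchange, the agent needs $\Omega(Md)$ bits or $\tilde\Omega(d^2)$ episodes. Theorem 1 needs only $\tilde O(d)$ of each. Any protocol that matches it must use $\Omega(\log M/\log\log d)$ exchanges.

## 5 Related Work

**Multi-task RL and lifelong RL.** The closest work is Amani et al. (2023a). Brunskill and Li (2013), Nguyen and Mehta (2023) and Mutti and Tamar (2024) also identify unlabeled tasks under separation conditions. Ye et al. (2023) avoid separation by testing stored policies in turn. The episode bound $\tilde O(d\,\mathrm{poly}(H)\log M/\epsilon^2)$ for a known model class follows from general model-based methods (Foster et al., 2021; Agarwal and Zhang, 2022). Apart from Amani et al., these works place the library and the observations with the same party. Nath et al. (2023) study on-demand sharing empirically, with queries that carry a task representation such as its ID.

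**Distributed RL.** Cooperative methods for linear MDPs reduce how often agents synchronize (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026). Communication of order $d$ per agent is known for linear contextual bandits (Amani et al., 2023b), and Salgia and Chi (2024) study bit complexity in tabular federated Q-learning. These works do not treat retrieval from an unlabeled library. We know of no earlier protocol for that problem that is linear in $d$ in both episodes and bits.

**Techniques.** Matching feature expectations through a zero-sum game comes from apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). Majority answers come from exact learning with queries (Hegedüs, 1995). We also use greedy designs (Zanette et al., 2021), sketched leverage scores (Spielman and Srivastava, 2011) and truncated occupancies (Golowich et al., 2024). Theorem 3 is a round elimination argument in the style of Miltersen et al. (1998). The new ingredients are the imitation of an average over mostly false hypotheses, and Lemma 2, which makes that average robust.

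## 6 Conclusion

For linear MDPs, an unlabeled task that has been solved before can be solved again with about $d/\epsilon^2$ episodes and $d$ bits. No separability is needed, but a dialogue with the server is. Several limitations remain: *1)* our powers of $H$ are large and do not match the lower bounds; *2)* the protocol takes exponential computation; *3)* the guarantee requires the task to be in the library; *4)* for $M\ll d$, we do not know whether about $M/\epsilon^2$ episodes and $d$ bits can be achieved together.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

For each pass and step we use at most eight events, each failing with conditional probability at most $\delta'$. A union bound then gives the lemma.

**(a)** In one run of Collect, let $Z_t=\min\{1,\|\phi_t\|^2_{\Lambda^{-1}}\}$, with $\Lambda$ taken before its $t$-th update. The $t$-th update multiplies $\det\Lambda$ by at least $1+Z_t\ge e^{Z_t/2}$, and the total growth is at most $(1+n)^d$. Hence $\sum_tZ_t\le2d\log(1+n)$.

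Since $\mathbb E_{t-1}e^{-Z_t}\le e^{-\mathbb E_{t-1}Z_t/2}$, Markov's inequality gives $\sum_t\mathbb E_{t-1}Z_t\le2\sum_tZ_t+2\log(1/\delta')$ with probability $1-\delta'$. The matrix only grows, so its final value satisfies

$$
\mathbb E_{s\sim\nu_h}\min\{1,\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}\}\le\frac{4d\log(1+n)+2\log(1/\delta')}n .
$$

Summing over the three batches, $\nu_h(F)$ is at most $6\kappa$ times the right side. We choose $n=\tilde O(\kappa d/\eta)$ so that this is at most $\eta$, and large enough for (c).

**(b)** For fixed $x$, the unrounded sketch satisfies $\frac12\|x\|_\Gamma^2\le\|Gx\|_2^2\le\frac32\|x\|_\Gamma^2$ except with probability $2e^{-k/24}$ (Achlioptas, 2003). We round $G$ so that $\|Gx\|_2^2$ changes by at most $\iota$ on the unit ball.

For $j=(m,\pi)$, write $\phi_s=\phi(s,\pi_h(s))$. Call $s$ *distorted* if

$$\|G\phi_s\|_2^2\notin\big[\tfrac12\|\phi_s\|_\Gamma^2-\iota,\ 2\|\phi_s\|_\Gamma^2+\iota\big].$$

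The measure $q_{j,h}$ is determined before $G$ is drawn. By Markov's inequality and a union bound, with probability $1-\delta'$ the distorted states have $q_{j,h}$-mass at most $\iota$ for every $j$. On the other states, $g_j\le F+\kappa\iota$. Since $\kappa\iota+\iota\le\eta$, (b) follows.

Every $j\in\mathcal I_{h+1}$ has $q_{j,h}(g_j)\le\omega$, and $\Gamma\preceq3dI$. So on the same event, Jensen's inequality gives

$$
\|x_{j,h}\|_\Gamma^2\le\sum_{s:\,g_j(s)<1}q_{j,h}(s)\|\phi_s\|_\Gamma^2\le\frac{2\omega}\kappa+2\iota+3d\iota\le\frac{3\omega}\kappa=\frac{\eta^2}{64\ell}. \tag{4}
$$

**(c)** Apply Hoeffding's inequality at accuracy $\eta/2$ to every $v\in\mathcal U_0$ and every $u$ in an $\eta/4$-net of $\mathcal U$. There are $\exp(O(d\log(d/\eta)))$ pairs, so $\tilde O(d/\eta^2)$ samples suffice.

**(d)** The outcomes in a batch are not read before its only use. Given its state-action pairs and everything else read so far, they are therefore independent and follow the true transition law. Let $b$ be the true coefficient vector of the regression target, so $\|b\|_2\le\sqrt d$. Then

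$$
\langle\hat b-b,x\rangle=-\tfrac1dx^\top\Lambda^{-1}b+\sum_t(x^\top\Lambda^{-1}\phi_t)\,\varepsilon_t,
$$

where the $\varepsilon_t$ are independent, centered and have range at most 1.

The first term is at most $\|x\|_{\Lambda^{-1}}$ in absolute value. The squared weights in the second sum to at most $\|x\|_{\Lambda^{-1}}^2$. Hoeffding's inequality bounds the total by $2\sqrt\ell\,\|x\|_\Gamma$, except with probability $2e^{-\ell}$. Take a union bound over the hypotheses. By (4), the error is at most $\eta/4$. Rounding $\hat b$ and the vector that describes the target, which is clipped to its original range, adds at most $\eta/4$. ∎

### A.2 Proof of Lemma 2

We drop the index $h$ and write $\bar z(u)=J^{-1}\sum_{i\in\mathcal I}z_i(u)$.

*Majority answers are nearly subadditive.* Suppose $u,v,u+v\in\eta^{-2}\mathcal U$. Then $f_u\le f_{u+v}\le f_u+f_v$. Since $3\rho<1$, some hypothesis is refuted by none of $z(u),z(v),z(u+v)$. Comparing all three with its model gives

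$$
z_i(u+v)\le z_i(u)+z_i(v)+3\eta\qquad(i\in\mathcal I). \tag{5}
$$

*Peeling.* Start with $\mathcal W=\mathcal I$, and suppose that $u\in\mathcal U$ violates (2). Put $D_j=q_j(f_u)-z_j(u)\le1$. As $z(u)\ge0$,

$$J^{-1}\sum_{j\in\mathcal W}D_j>\gamma\bar z(u)+9\eta .$$

Terms with $D_j<8\eta$ contribute at most $8\eta$. The others fall into at most $L$ groups $\mathcal G=\{j\in\mathcal W:D\le D_j<2D\}$, with levels $D\in\{8\eta,16\eta,\dots\}\cap(0,1]$. One of these groups satisfies

$$
2DL|\mathcal G|/J\ \ge\ \gamma\bar z(u)+\eta\ \ge\ \gamma(\bar z(u)+3\eta). \tag{6}
$$

Remove it from $\mathcal W$, and repeat until (2) holds. By (6), each removed group has at least $\eta J/(2L)$ members. So there are at most $2L/\eta\le\eta^{-2}$ removals.

*Few hypotheses are removed.* Suppose more than $\gamma J$ are removed. Then there are disjoint groups $\mathcal G_1,\dots,\mathcal G_T$ of one level $D$ with total size $J'\ge\gamma J/L$. Let $u_1,\dots,u_T$ be their vectors, and put $c_{j,t}=z_j(u_t)+3\eta$. By (6),

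$$
\sum_{j\in\mathcal I}\sum_{t\le T}c_{j,t}\le2DLJ'/\gamma. \tag{7}
$$

Put each $t$ in a random set $\mathcal T$ independently with probability $\alpha=\gamma/(8L)$. Let $u=\sum_{t\in\mathcal T}u_t$. This vector and its partial sums lie in $\eta^{-2}\mathcal U$, because $\mathcal U$ is convex and contains 0. For $t\in\mathcal T$ and $j\in\mathcal G_t$, monotonicity and (5) give

$$
q_j(f_u)\ge z_j(u_t)+D,\qquad z_j(u)\le z_j(u_t)+\sum_{t'\in\mathcal T\setminus\{t\}}c_{j,t'} .
$$

So $z(u)$ refutes $j$ unless the last sum is at least $D/2$. Given $t\in\mathcal T$, Markov's inequality bounds the probability of that exception by $(2\alpha/D)\sum_{t'}c_{j,t'}$. By (7), the expected number of refuted hypotheses is at least

$$
\alpha J'-\frac{2\alpha^2}D\cdot\frac{2DLJ'}\gamma=\frac{\alpha J'}2\ge\rho J .
$$

But every majority answer refutes fewer than $\rho J$. This contradiction proves the lemma. ∎

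### A.3 Proof of Lemma 3

*The invariant.* Inequality (3) is immediate for $h=1$. Assume it for $h$, and suppose the pass continues beyond step $h$. Write $\lambda=(1+\gamma)^h\le2$, $y=\mathbb E_{v\sim p}y_v$ and $f=f_{v^\circ}$. We round $\bar x$ so that $|\langle u,\tilde x-\bar x\rangle|\le\eta$ on $\mathcal U$.

For every $u\in\mathcal U$, Lemma 1(c) and the saddle point property give

$$
\begin{aligned}
\langle u,\bar x-\lambda y\rangle&\le\langle u^\circ,\tilde x-\lambda\hat y_{v^\circ}\rangle+3\eta\\
&\le\langle u^\circ,\bar x-\lambda y_{v^\circ}\rangle+6\eta\\
&\le\langle v^\circ,\bar x\rangle-\lambda\nu_h(f)+9\eta .
\end{aligned} \tag{8}
$$

The last line uses $\|u^\circ-v^\circ\|_2\le\eta$ and $\langle v^\circ,y_{v^\circ}\rangle=\nu_h(f)$.

The Check step did not end the pass. Hence some hypothesis is refuted neither by the actual answer $z$ nor by $z(v^\circ)$. With Lemma 1(d), this gives $z_i(v^\circ)\le z_i+2\eta\le q^{m^*}_{i,h}(f)+3\eta$. By (2) and (3),

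$$
\langle v^\circ,\bar x\rangle\le\frac1J\sum_{j\in\mathcal W}q_{j,h}(f)\le\lambda\nu_h(f)+(1+\gamma)\big(30(h-1)+3\big)\eta+9\eta .
$$

Substituting in (8) and using $\gamma=1/(8H)$,

$$\langle u,\bar x\rangle\le\lambda\langle u,y\rangle+30h\eta\qquad\text{for all }u\in\mathcal U.$$

For any $f':\mathcal S\to[0,1]$, the vector $u=\sum_{s'}f'(s')\mu_{m^*,h}(s')$ belongs to $\mathcal U$. This choice of $u$ gives (3) at step $h+1$.

*True hypotheses are never deleted.* By Lemma 1(d), no actual answer refutes them. In the Screen step, a true $j$ has $q_{j,h}(g_j)\le q_{j,h}^{m^*}(F)+\eta\le z_j+2\eta$, by Lemma 1(b) and (d).

*Progress.* A pass that ends early deletes at least $\rho J$ hypotheses. Now consider a completed pass. Each $j$ not deleted in Screen satisfies $q_{j,h}(g_j)\le q^{m^*}_{j,h}(F)+3\eta$. By (3) and Lemma 1(a), these values sum to at most $30H\eta J$. So Screen postpones at most $30H\eta J/\omega=\gamma J$ hypotheses. Peel postpones at most $\gamma J$ more. Over $H$ steps, at most $J/4$ are postponed, and all others are deleted or covered. ∎

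### A.4 Proof of Lemma 4

Let $\theta_h^*$ be the right side of (1) with $m_h=m^*$ and the function $V_{h+1}$ actually used. By Lemma 1(d), $m^*$ is an admissible choice in Algorithm 1. Hence $|\langle\theta_h-\theta_h^*,x_{j,h}\rangle|\le2H\eta$ for every covered $j$.

Fix $\pi\in\Pi$ and $j=(m^*,\pi)$, and drop the index $j$. Run $\pi$ in task $m^*$, but stop at the first step whose state has $g_j(s_h)=1$. Then $q_h$ is the law of $s_h$ on runs not stopped before step $h$, and $x_h$ is the mean feature on runs not stopped at step $h$ either. Each step stops mass at most $\omega$. Therefore

$$V_{m^*}^\pi-H^2\omega\le\sum_h\langle w_{m^*,h},x_h\rangle\le V_{m^*}^\pi .$$

By the definition of $\theta_h^*$,

$$
\big|\langle\theta_h,x_h\rangle-\langle w_{m^*,h},x_h\rangle-q_{h+1}(V_{h+1})\big|\le2H\eta. \tag{9}
$$

For every $\pi\in\Pi$ we have $q_h(V_h)\ge\langle\theta_h,x_h\rangle$. Summing (9) over $h$ gives

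$$V_1(s_0)\ge V_{m^*}^\pi-H^2\omega-2H^2\eta .$$

For $\pi=\hat\pi$ we also have $q_h(V_h)\le\langle\theta_h,x_h\rangle+2\eta+H\omega$, so

$$V_1(s_0)\le V_{m^*}^{\hat\pi}+H^2\omega+2H^2\eta+2H\eta .$$

The policy of the sequence $(m^*,\dots,m^*)$ is $2H\eta$-optimal. Using it in the first bound yields $V_{m^*}^*-V_{m^*}^{\hat\pi}\le2H^2\omega+8H^2\eta\le\epsilon$. ∎

### A.5 Proof of Corollary 1

With probability $1-\delta$, every task is among the initial assignments. The server stores one linear MDP per assignment, and we run Algorithm 1 on this library. Duplicates only change $\log M$ to the logarithm of the library size.

*Building an entry.* Let $\mathcal F$ consist of:

- all functions $g_j$ defined by a rounded sketch and a rounded greedy rule;
- an $\eta/32$-net, in supremum norm, of the functions $f_u$ with $\|u\|_2\le\eta^{-2}\sqrt d$;
- such a net of the functions $\langle u,\phi(s,\pi_h(s))\rangle$, with $u\in\mathcal U$ and $\pi_h$ a rounded greedy rule.

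This class does not depend on the data, and $\log|\mathcal F|$ is polynomial in $d,H,\log M,\log(1/(\epsilon\delta))$.

We use Lemma 3.2 of Wang et al. (2020). It implies that, with probability $1-\delta$, $K_0$ episodes of their exploration procedure give regularized Gram matrices $\Sigma_h$ with

$$\sup_\pi\mathbb E^\pi\sum_h\min\{1,\|\phi(s_h,a_h)\|_{\Sigma_h^{-1}}\}\le\tilde O\big(\sqrt{d^3H^4/K_0}\big).$$

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability $1-\delta$ the ridge estimates for the rewards and for all $f\in\mathcal F$ are within

$$\beta=C\sqrt{d\log(1+K_0)+\log(2H|\mathcal F|/\delta)}$$

of their true coefficient vectors in $\Sigma_h$-norm. The server stores any linear MDP satisfying the same inequalities, or an arbitrary one if none does.

Let $m^*$ be the first entry built from the agent's task $(\mathbb P,r)$. Then $|r_{m^*,h}-r_h|$ and all $|(\mathbb P_{m^*,h}-\mathbb P_h)f|$, $f\in\mathcal F$, are at most $e_h=\min\{1,2\beta\|\phi\|_{\Sigma_h^{-1}}\}$. A polynomial $K_0$ ensures

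$$\sup_\pi\mathbb E^\pi\sum_he_h\le\min\{\eta,\delta/K\}. \tag{10}$$

By Markov's inequality, with probability $1-\delta$ the values $e_h$ along all $K$ episodes of the protocol sum to at most 1.

*Running the protocol.* Define $q^{\rm true}_{j,h}$ like $q^{m}_{j,h}$, but using $\mathbb P$. The proofs of Lemma 1(d), of (3) and of progress hold with $q^{\rm true}$ in place of $q^{m^*}$. The union bound for Lemma 1(b) has room to include the measures $q^{\rm true}_{j,h}$.

It remains to check that $m^*$ is never rejected. Fix a batch and a target built from $\mathcal F$, possibly including the reward as in Algorithm 1. The stored and true coefficient vectors differ by a vector $b'$ with $\|b'\|_\Lambda^2\le4+4$, counting the regularizer and the data. By (4) and $\ell\ge9$, we get $|\langle b',x_{j,h}\rangle|\le\eta/8$.

Together with the net error and Lemma 1(d), this shows that no answer refutes $m^*$, and that $m^*$ is admissible in Algorithm 1. In Screen, each $j=(m^*,\pi)$ satisfies

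$$q_{j,h}(g_j)\le q^{\rm true}_{j,h}(g_j)+\eta/8\le q^{\rm true}_{j,h}(F)+9\eta/8\le z_j+2\eta .$$

Hence the proof of Lemma 4 shows that $\hat\pi$ is $\epsilon$-optimal in the stored model.

In that model, the optimal value functions and those of $\hat\pi$, divided by $H$, are within $\eta/32$ of $\mathcal F$. Their Bellman residuals in the true task are therefore at most $2He_h+H\eta/16$. Summing these along the true optimal policy and along $\hat\pi$, and using (10), loses at most $5H^2\eta\le\epsilon$. ∎

## B Proofs of Section 4

Let $p=d-3$ and $\mathcal S=\{s_0,s_+,s_-\}$, where $s_+$ and $s_-$ are absorbing. Actions are unit vectors in $\mathbb R^p$. The features are

$$\phi(s_0,a)=(a,1,0,0)/\sqrt2,\qquad\phi(s_+,a)=e_{p+2},\qquad\phi(s_-,a)=e_{p+3}.$$

At each step, $s_0$ either stays fixed, or moves to one of two given states with probabilities $\frac12\pm\Delta\langle\xi,a\rangle$, where $\|\xi\|_2\le1$ and $\Delta\le\frac12$. These transitions are linear and satisfy $\|\sum_{s'}f(s')\mu_h(s')\|_2^2\le4\le d$ for $|f|\le1$.

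A volume argument gives an absolute constant $\gamma_0>0$ such that, for every $p\ge2$, there is a set $\mathcal A_0$ of $32^p$ unit vectors with $|\langle a,a'\rangle|\le1-\gamma_0$ for all distinct $a,a'\in\mathcal A_0$.

### B.1 Proof of Theorem 2

In task $\xi$, the first step leads to $s_+$ with probability $\frac12+\Delta\langle\xi,a\rangle$, and otherwise to $s_-$. Each step at $s_+$ earns reward 1. The condition $\epsilon\le cH$ ensures $\Delta\le1/8$ below.

**(a)** Let $M'=\min\{M,p\}$ and $\Delta=8\epsilon/(H-1)$. Take $e_1,\dots,e_{M'}$ as both the actions and the tasks, repeating tasks if $M>M'$. In task $e_m$, an $\epsilon$-optimal policy plays $e_m$ with probability at least $7/8$. So an action drawn from the output policy equals $e_m$ with probability at least $21/32$.

Now run the protocol, with the same library, on the task $\xi=0$. Let $K_m$ be the expected number of plays of $e_m$. The Kullback–Leibler divergence from this run to the run on task $e_m$ is at most $6\Delta^2K_m$. Pinsker's inequality, averaged over $m$, gives

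$$\tfrac{21}{32}\le\tfrac1{M'}+\sqrt{3\Delta^2K/M'} .$$

Since $M'\ge2$, this proves (a).

**(b)** Take $\mathcal A=\mathcal A_0$ and $\Delta=3\epsilon/((H-1)\gamma_0)$. Let the library consist of one uniformly random task $\xi\in\mathcal A_0$, repeated $M$ times. The most likely first action of any $\epsilon$-optimal policy is $\xi$.

An agent without a server can guess the concatenated replies uniformly among all strings of length at most $B$. It then finds $\xi$ with probability at least $\frac34\,2^{-B-1}$.

If $16\Delta^2K\le p^2$, Lemma 5 applies with $\psi(t)=\frac12+\Delta t$. It bounds this probability by $4^p/32^p$. Hence $B\ge3p-2\ge d$. ∎

### B.2 Proof of Theorem 3

Assume $K<cd^2/\log d$. Put $b=\lfloor M^{1/R}\rfloor$ and $\mathcal A=\mathcal A_0$. Choose $\tau=O(\log d)$ with

$$(R+1)(K+1)(1-\gamma_0/2)^\tau\le1/16 .$$

*The library.* Give each string over $[b]$ of length $0,\dots,R$ an independent uniform key in $\mathcal A_0$. The tasks are the strings $(c_1,\dots,c_R)$, repeated if $M>b^R$, and the agent's task is uniformly random.

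A task has locks $0,\dots,R$ in sequence, each lasting $\tau$ steps. Lock $i$ uses the key $\xi_i$ of the prefix $(c_1,\dots,c_i)$. At each of its steps, the state stays at $s_0$ with probability $(1+\langle\xi_i,a\rangle)/2$, and otherwise moves to $s_-$. After the locks the state is fixed. The only reward is 1 for being at $s_0$ at step $H$, so the optimal value is 1.

*A modified experiment.* Let phase $i\in\{0,\dots,R\}$ consist of the episodes played after exactly $i$ replies, padding with empty exchanges if needed. Append one episode of the output policy to phase $R$. By correctness, it passes all locks with probability at least $9/16$.

Modify the experiment so that any episode of phase $i$ that passes lock $i$ is sent to $s_-$. The two experiments agree until such a passage first occurs. So in the modified experiment, one occurs with probability at least $9/16$.

Let $E_i$ be the event that the agent plays $\xi_i$ at lock $i$ during phase $i$. Any other action survives a step with probability at most $1-\gamma_0/2$. The choice of $\tau$ gives

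$$\sum_{i=0}^R\Pr(E_i)\ge\tfrac12 . \tag{11}$$

*Information about the next key.* Fix $i\ge1$. Let $\Omega$ consist of both parties' random coins, the environment's random seeds before phase $i$, the digits $c_1,\dots,c_{i-1}$ and the keys $\xi_0,\dots,\xi_{i-1}$. Let $Z$ be the first $i$ replies.

In the modified experiment, $Z$ is a function of $\Omega$ and the library. Hence $c_i$ is independent of $\Omega$, $Z$ and the library. The $b$ keys that $c_i$ can select are independent and uniform given $\Omega$. Their mutual informations with $Z$, given $\Omega$, therefore sum to at most $B+1$ bits. It follows that

$$I(\xi_i;\Omega,Z)\le(B+1)/b .$$

For $i=0$ the corresponding information is zero.

*Finding the key.* The agent's state at the start of phase $i$, and the earlier locks, are determined by $(\Omega,Z)$. Suppose first that $\xi_i$ were independent of this pair. Fix a smooth $\psi:[-2,2]\to(0,1)$ that equals $(1+t)/2$ for $|t|\le1-\gamma_0$. Until $\xi_i$ is first played, the outcomes at lock $i$ follow $\psi$.

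There are at most $(K+1)\tau$ such trials. For $c$ small and $C$ large, this number is at most $p^2$ and Lemma 5 applies. So $E_i$ would have probability at most $p^24^p/32^p\le2^{-p}$.

The data processing inequality for Kullback–Leibler divergence now gives, under the actual law,

$$\Pr(E_i)\le\frac{(B+1)/b+1}{p}.$$

With (11) and $p\ge4(R+1)$, we obtain $B+1\ge bp/(4(R+1))$. Since $b\ge M^{1/R}/2$ and $d\ge CR$, the theorem follows. ∎

## C Auxiliary lemma

**Lemma 5.** *Let $\psi:[-2,2]\to(0,1)$, and suppose that the second derivatives of $\log\psi$ and $\log(1-\psi)$ are bounded in absolute value by $C_\psi$. An algorithm adaptively chooses at most $p^2/C_\psi$ unit vectors $a_t$ and observes Bernoulli$(\psi(\langle\xi,a_t\rangle))$ outcomes, where $\xi$ is uniform on $\mathcal A_0$. Then any list of $T$ actions that it outputs contains $\xi$ with probability at most $T4^p/32^p$.*

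*Proof.* Fix the algorithm's coins. Let $\mathcal L_y(\xi)$ be the probability of the outcome sequence $y$, which is defined for all $\|\xi\|_2\le2$. Let $Q(y)$ be its average over that ball, so $Q$ is a probability distribution.

Let $v$ be uniform on the unit ball. It has mean zero, and $\mathbb E\langle v,a_t\rangle^2\le1/p$. For a unit vector $\xi$, Taylor's theorem gives

$$\mathbb E\log\mathcal L_y(\xi+v)\ge\log\mathcal L_y(\xi)-p/2 .$$

By Jensen's inequality and a comparison of volumes,

$$\mathcal L_y(\xi)\le e^{p/2}\,\mathbb E\mathcal L_y(\xi+v)\le e^{p/2}2^pQ(y)\le4^pQ(y).$$

Sum over all $y$ and over the $T$ listed values of $\xi$, and divide by $|\mathcal A_0|$. ∎
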